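# The Optimal Rate of Pairwise Similarity Bounds for Clustering and Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2017) derive a similarity for clustering and semi-supervised learning by writing a generalization bound for a kernel classifier as a sum of learned similarities over pairs of differently labeled points. We determine how small a bound of this form can be. Suppose that a kernel classifier of norm $B$ separates $c$ classes with margin $\gamma$, and let $k=\lfloor\frac12(B/\gamma-\sqrt{1-1/c})^2\rfloor\ge1$. In the worst case over kernels and distributions, the best pairwise bound from $l$ labels has expected value $\Theta(l^{-1/k})$. The lower bound allows any learning rule, any nonnegative penalty on the weights and any amount of unlabeled data. The upper bound uses a similarity that ignores the labels, so learning the kernel weights does not improve the rate. For the Gaussian classifier with simplex weights, the rate is $l^{-\Theta(\gamma^2)}$. We also show that the largest number of hypothetical labelings of $n$ points with this margin is $\Theta(n^k)$. For two classes with normalized margin $\rho$, the exact exponent is $\lfloor(1-\rho)^2/(4\rho^2)\rfloor$, whereas the VC dimension gives $\lfloor1/\rho^2\rfloor$.

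## 1 Introduction

Spectral clustering (Ng et al., 2001) and label propagation (Zhu et al., 2003) favor labelings with a small cut, that is, a small total similarity between differently labeled points. One justification is that a cut can control the error of a classifier. This holds for nearest neighbor and plug-in rules (Blum and Chawla, 2001; Yang et al., 2014) and for Laplacian regularization (Johnson and Zhang, 2007; Oberman, 2026). Unsupervised and transductive SVMs (Xu et al., 2004; Vapnik, 1998) instead favor labelings with a large margin.

Yang et al. (2017) connect the two principles. They train a kernel classifier on each hypothetical labeling and turn its margin bound into a cut. The edge weights of this cut, called the discriminative similarity, depend on the learned weights of the classifier. Yang and Li (2022) develop the method further. In both papers the conversion needs a margin parameter so large that the resulting bound is at least the training error of the best constant classifier (Remark 1). It is natural to look for a better classifier, similarity or analysis which keeps the pairwise form and is small whenever the classes have a margin.

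In this paper we find the limit of such improvements. A pairwise bound can tend to zero at a rate that does not depend on the dimension, but the optimal rate is $l^{-1/k}$, where $k$ is about $B^2/(2\gamma^2)$. Margin bounds that are not pairwise decay as $l^{-1/2}$ or faster at every margin. The pairwise form therefore moves the margin from the constant into the exponent. To identify this exponent exactly, we prove a structure lemma for the family of all large-margin labelings of a data set.

The closest combinatorial results go through the VC dimension. For two classes with normalized margin $\rho$, this dimension is $v=\lfloor1/\rho^2\rfloor$, so $n$ points have $O(n^v)$ large-margin labelings (Sauer, 1972; Vapnik, 1998). The same estimate holds for the dual set system. The theorems of Chazelle and Welzl (1989) and Haussler (1995) then give an ordering of the points along which each such labeling changes $O(n^{1-1/v})$ times. We replace $v$ by $k<1/(4\rho^2)$ in both statements and show that $k$ is optimal. To our knowledge, neither the exact exponent nor the optimal rate of pairwise bounds was known.

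Several ingredients are borrowed. Our potential argument is related to the perceptron analysis of Novikoff (1962), and our notion of depth is a finite analogue of the rank of Morley (1965). Grids are the standard hard instances for crossing numbers, and our embeddings extend the margin-$1/3$ embedding of singletons (Forster et al., 2003). Prediction from neighbors on a path appears in Herbster et al. (2008). Random labels on unseen points are a classical tool for lower bounds (Ehrenfeucht et al., 1989).

Section 2 defines pairwise bounds. Section 3 describes the large-margin labelings, and Section 4 derives the optimal rate. Section 5 treats general similarity functions, Section 6 gives applications, and Section 7 concludes. Proofs are in the appendix. All kernels are continuous and positive semi-definite.

## 2 Pairwise Bound Framework

### 2.1 Hypothetical Labelings with a Margin

Let $K$ be a kernel on $\mathcal X\subseteq\mathbb R^d$ with $K(x,x)\le1$ and feature map $\phi$. Labels lie in $[c]=\{1,\dots,c\}$, where $c\ge2$. For data $X=(x_1,\dots,x_n)$ we write $K_{ij}=K(x_i,x_j)$. Given a labeling $\mathcal Y=(y_1,\dots,y_n)$, the classifier of Yang et al. (2017) predicts the label with the largest score
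$$h(x,y)=\sum_{i:\,y_i=y}\alpha_iK(x,x_i),\qquad \alpha\in\Lambda=\{\alpha\ge0:\mathbf 1^\top\alpha=1\}.\tag{1}$$

These scores have the form $\langle w_y,\phi(x)\rangle$. Their regularizer $\Omega(\alpha)=\sum_y\|w_y\|^2$ is that of Crammer and Singer (2001), and it is at most $1$ on $\Lambda$. The complexity analysis of Yang et al. uses only the constraint $\Omega\le B^2$, which leads to the following definition.

**Definition 1.** A classifier $W=(w_1,\dots,w_c)$ has norm $(\sum_y\|w_y\|^2)^{1/2}$. It has *margin $\gamma$ at $(x,y)$* if $\langle w_y-w_{y'},\phi(x)\rangle\ge\gamma$ for all $y'\ne y$. A labeling of $X$ is a *margin labeling* if some classifier of norm at most $B$ has margin $\gamma$ at every $(x_i,y_i)$. The family $\mathcal P_{B,\gamma}$ consists of the distributions on $\mathcal X\times[c]$ for which some such classifier has margin $\gamma$ almost surely.

We assume $B/\gamma\ge\sqrt2+\sqrt{1-1/c}$ and set
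$$k=\left\lfloor\frac12\Big(\frac B\gamma-\sqrt{1-\frac1c}\Big)^2\right\rfloor\ge1.\tag{2}$$
For $c=2$ the usual normalized margin is $\rho=\gamma/(\sqrt2B)$, and $k=\lfloor(1-\rho)^2/(4\rho^2)\rfloor$. The letters $C$ and $L$ denote constants that depend only on $B/\gamma$ and $c$.

### 2.2 Pairwise Bounds

Fix $2\le l\le n$ and $0<\delta\le1/4$. A learning rule, possibly randomized, receives $X$ and $y_1,\dots,y_l$. It returns a classifier $f$, whose misclassification probability is denoted by $R(f)$. The case $l=n$ is the one used for clustering, and $l<n$ is semi-supervised learning. For a similarity $S$, put $\operatorname{cut}_S(\mathcal Y)=\sum_{i<j}S_{ij}\mathbb 1_{y_i\ne y_j}$.

**Definition 2.** A *pairwise bound* is a function
$$U(X,\mathcal Y)=\operatorname{cut}_{S^0}(\mathcal Y)+\inf_{\theta\in\Theta}\big\{b_\theta+\operatorname{cut}_{S^\theta}(\mathcal Y)\big\}\tag{3}$$
with the following properties.

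(a) The parameter set $\Theta$, the offsets $b_\theta\ge0$ and the entrywise nonnegative similarities $S^0$ and $S^\theta$ may depend arbitrarily on $X$, but not on the labels.

(b) For each $X$ and $\theta$ there are nonnegative functions $g_1,\dots,g_n$ such that, for $i<j$,
$$\tfrac12\big(g_i(K_{ij})+g_j(K_{ij})\big)\le S^\theta_{ij}\le g_i(K_{ij})+g_j(K_{ij}).$$

(c) There is a learning rule such that, for i.i.d. data from any distribution, $R(f)\le U(X,\mathcal Y)$ with probability at least $1-\delta$.

The fixed part $S^0$ can be any graph built from the unlabeled data. The part $S^\theta$ is learned, because the best $\theta$ depends on the labels. It lets every point learn its own weight, bandwidth and kernel shape. Some restriction such as (b) is necessary: otherwise $\theta$ could be the labeling itself, with zero similarity across classes and the whole bound placed in the offset.

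**Remark 1 (Discriminative similarity).** Let $K$ be Gaussian, $l=n$ and $\gamma_0\ge c-1$. Theorem 1 of Yang et al. (2017), with $B=1$, bounds the risk of (1) for all $\alpha\in\Lambda$ by
$$1-\frac1{n\gamma_0}\sum_{i,j}\alpha_jK_{ij}+\frac2{n\gamma_0}\sum_{i<j}(\alpha_i+\alpha_j)K_{ij}\mathbb 1_{y_i\ne y_j}+\varepsilon_n,\tag{4}$$
where $\varepsilon_n\ge0$ does not depend on the data. Adding $\lambda\Omega(\alpha)/(n\gamma_0)$ turns the edge weights into $S^{\rm ker}_{ij}/(n\gamma_0)$, where
$$S^{\rm ker}_{ij}=2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_{ij}$$
is their discriminative similarity. In their range $0\le\lambda\le2$ we have $\lambda\alpha_i\alpha_j\le(\alpha_i+\alpha_j)/2$. The minimum over $\alpha$ is therefore a pairwise bound, with $S^0=0$, $\theta=\alpha$ and $g_i(t)=2\alpha_it/(n\gamma_0)$.

The first three terms of (4) equal $1-\frac1{n\gamma_0}\sum_j\alpha_j\sum_i\pm K_{ij}$, with a plus sign exactly when $y_i=y_j$. Hence (4) is at least $1-\max_yn_y/n$, where $n_y$ is the size of class $y$.

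## 3 Structure of the Margin Labelings

Take finitely many points and finitely many classifiers of norm at most $B$. Suppose that each classifier gives each point some label with margin $\gamma$. We call the array of these labels a *margin table*. Its rows may be either the classifiers or the points. For a set $\mathcal G$ of rows and a column $T$, let $\mathcal G[T,y]$ be the set of rows in $\mathcal G$ with entry $y$ in column $T$.

**Definition 3.** Fix a number $L$. Only the empty set has depth at most $-1$. For $j\ge0$, a set of rows has *depth at most $j$* if it can be partitioned into at most $L$ cells with the following property. Each cell $\mathcal G$ has a reference label $r(T)$ for every column $T$, and $\mathcal G[T,y]$ has depth at most $j-1$ whenever $y\ne r(T)$.

By induction, a subset of a set of depth at most $j$ also has depth at most $j$. The following lemma is the basis of all our upper bounds.

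**Lemma 1.** *There is $L=L(B/\gamma,c)$ such that the set of rows of every margin table has depth at most $k$.*

The two terms in (2) come from two costs in norm. Producing any label with margin $\gamma$ costs $\gamma\sqrt{1-1/c}$, and $j$ successive departures from reference labels cost a further $\gamma\sqrt{2j}$. The proof shows that these costs add, up to an arbitrarily small error. Taking the classifiers as rows gives the number of labelings.

**Theorem 1 (Number of Margin Labelings).** *For every kernel, any $n$ points have at most $Cn^k$ margin labelings. For the Gaussian kernel and $n>k$, there are $n$ points in $\mathbb R^{n-1}$ with at least $\binom nk$ margin labelings.*

Taking the points as rows gives one graph that suits all margin labelings at once.

**Theorem 2 (A Path with Small Cuts).** *For every kernel, any $n$ points can be ordered so that each margin labeling changes at most $Cn^{1-1/k}$ times along the order. Conversely, for the linear kernel and $n=m^k$ with $m\ge2$, there are $n$ unit vectors such that every nonnegative similarity $S$ admits a margin labeling $\mathcal Y$ with*
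$$\operatorname{cut}_S(\mathcal Y)\ge\frac2k\,n^{-1/k}\sum_{i<j}S_{ij}.$$

**Remark 2.** For two classes and $\rho=1/5$, the VC dimension is $25$, but the largest number of labelings is $\Theta(n^4)$. For $\rho=1/3$, the VC dimension is $9$, the number of labelings is $\Theta(n)$, and the path has bounded cuts. The constants in our upper bounds are large, so these are statements about a fixed margin and growing $n$.

## 4 The Optimal Rate of Pairwise Bounds

The lower bounds compare a margin labeling with a labeling that cannot be learned. A valid bound must be large on the second, and the pairwise form prevents it from being much smaller on the first.

For a finite set $\mathcal Z\subseteq\mathcal X$, a *sphere around $x\in\mathcal Z$* is a set of the form $\{x'\in\mathcal Z\setminus\{x\}:K(x,x')=t\}$. A set *separates* two points if it contains exactly one of them. Given a distribution $\mu$ on $\mathcal Z$ and $A\subseteq\mathcal Z$, let $P_A$ have marginal $\mu$, with label $2$ on $A$ and label $1$ elsewhere.

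**Lemma 2.** *Let $p\ge2$ be an integer, $l\ge(100p)^{2p}$ and $m=\lceil(4l)^{1/p}\rceil$. Let $K$ be any symmetric function. Suppose that a family $\mathcal A$ of $pm$ subsets of $\mathcal Z$ satisfies the following conditions.*

*(C1) Each point lies in at most $p$ of the sets. Two distinct points that lie in a common set are separated by some set of $\mathcal A$.*

*(C2) Each $A\in\mathcal A$ has at most $2m^{p-1}$ points. It contains a set $H_A$ of $m^{p-1}$ points, each of mass between $m^{-p}/2$ and $m^{-p}$.*

*(C3) If $x\in A\in\mathcal A$, then at most $p$ spheres around $x$ meet $A$. Each such sphere $\Sigma$ satisfies $\mu(\Sigma\setminus A)\ge\max\{\mu(\Sigma)/p,\ m^{1-p}/4\}$.*

*Then for every pairwise bound there is $A\in\mathcal A$ with*
$$\mathbb E_{P_A}\min\{U,1\}\ge\frac{l^{-1/p}}{1024\,p}.$$

Together with Theorem 2, this gives the main result.

**Theorem 3 (Optimal Pairwise Bound).**

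*(i) For every kernel there is a pairwise bound with no learned similarity such that*
$$\sup_{P\in\mathcal P_{B,\gamma}}\mathbb E_PU\le C\,l^{-1/k}+\frac{16\ln(1/\delta)}{l}.$$

*(ii) Let $l\ge(100k)^{2k}$, and let $K$ be the linear kernel on the unit ball of $\mathbb R^d$ with $d\ge6kl^{1/k}$. Then every pairwise bound satisfies*
$$\sup_{P\in\mathcal P_{B,\gamma}}\mathbb E_P\min\{U,1\}\ge\frac{l^{-1/k}}{1024\,k}.$$

**Remark 3.** The slow rate is caused by the form of the bound. On the same distributions the binary SVM has expected risk $O(1/(\rho^2l))$ (Vapnik, 1998; see also Hanneke and Kontorovich, 2026). At $l=(100k)^{2k}$ this is exponentially small in $k$, while every pairwise bound is still $\Omega(k^{-3})$ in the worst case.

The obstruction persists for the specific classifier (1) with the Gaussian kernel. Call a distribution $P$ *two-point separable with margin $\gamma$* if the following holds with probability at least $1-1/l$: the $l$ labeled points admit weights $\alpha\in\Lambda$, with two nonzero entries, for which (1) has margin $\gamma$ almost surely under $P$. Such a distribution belongs to $\mathcal P_{1,\gamma}$.

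**Theorem 4 (Gaussian Kernel Classifier).** *Let $K$ be the Gaussian kernel on $\mathbb R^d$, with any bandwidth.*

*(i) Let $p\ge2$ be an integer, $\gamma=1/(16\sqrt p)$, $l\ge(100p)^{2p}$ and $d\ge6pl^{1/p}$. For every pairwise bound there is a distribution, two-point separable with margin $\gamma$, under which*
$$\mathbb E\min\{U,1\}\ge\frac{\gamma^2}{4}\,l^{-256\gamma^2}.$$

*(ii) Let $d\ge2l$. There is a distribution with two equally likely classes, two-point separable with margin $1/9$, under which every pairwise bound with $S^0=0$ satisfies*
$$\Pr[U\ge1/64]\ge1/4-2e^{-n/8}.$$

In the setting of part (i), Theorem 3 gives the upper bound $O(l^{-2\gamma^2})$. The optimal rate for this classifier is therefore $l^{-\Theta(\gamma^2)}$. Part (ii) shows why Definition 2 includes a fixed part: reweighting the kernel alone, as $S^{\rm ker}$ does, gives no dimension-free rate.

## 5 Extension to General Similarity Functions

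Yang et al. (2017) also replace $K$ in (1) by a similarity $S=S^+-S^-$, where $S^\pm$ are kernels. They bound the two corresponding regularizers by $(B^\pm)^2$. Scale so that $S^\pm(x,x)\le1$, and put $t=B^+/(B^++B^-)$. The features and weights
$$\phi=(\sqrt t\,\phi^+,\sqrt{1-t}\,\phi^-),\qquad w_y=(w_y^+/\sqrt t,\ -w_y^-/\sqrt{1-t})$$
reproduce the scores. They satisfy $\|\phi\|\le1$ and $\sum_y\|w_y\|^2\le(B^++B^-)^2$. The upper bounds in Theorems 1–3 therefore hold with $B=B^++B^-$.

Without a bound on the decomposition, no polynomial rate is possible even at a constant margin.

**Theorem 5 (General Similarity).** *For every sufficiently large $l$ there are a dimension $d$ and a continuous symmetric $S:\mathbb R^d\times\mathbb R^d\to[0,1]$ with the following property. With $S$ in place of $K$ in (1) and Definition 2, every pairwise bound satisfies*
$$\mathbb E\min\{U,1\}\ge c_0/\ln^3l$$
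*under some distribution that is two-point separable with margin $1/3$. Here $c_0>0$ is an absolute constant.*

## 6 Applications

### 6.1 Application to Data Clustering

Theorem 2 measures how well one graph can represent the large-margin criterion. Every data set has a connected graph in which each margin labeling cuts an $O(n^{-1/k})$ fraction of the weight, and this order is optimal.

Theorem 1 gives a way to list all candidate clusterings. Add the points one at a time, extend each surviving labeling in $c$ ways, and test each extension with a convex quadratic program. Restrictions of margin labelings are margin labelings, so $O(n^{k+1})$ programs suffice. This is within a factor $O(n)$ of the worst-case length of the list. Any balance constraint can then be checked on the list. For comparison, Karnin et al. (2012) find one optimal binary labeling in randomized time $n^{O(1/\rho^2)}$.

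### 6.2 Application to Semi-Supervised Learning

Theorem 3(ii) holds for every $n\ge l$, even though $U$ is evaluated at the true labels of all $n$ points. The distributions in its proof share one marginal, which may be revealed to the learner. The bound in Theorem 3(i) uses no unlabeled points. Unlabeled data therefore do not change the worst-case rate, however they are used to build the graph.

## 7 Conclusions

The integer $k$ in (2) determines the number of large-margin hypothetical labelings, the cuts of the best graph for these labelings, and the optimal rate of a pairwise generalization bound. Learned kernel weights do not improve this rate. The exponent is exact for norm-constrained classifiers, in the worst case over kernels, with bounds compared by their expected values. For the Gaussian classifier with simplex weights we have determined the exponent of the rate only up to a constant factor.

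## 8 Appendix

We use the Chernoff bounds for a binomial variable $Z$ with mean $\nu$:
$$\Pr[Z\le\nu/2]\le e^{-\nu/8},\qquad\Pr[Z\ge2\nu']\le e^{-\nu'/3}\quad\text{for }\nu'\ge\nu.\tag{5}$$

### 8.1 Proof of Lemma 1

We may assume that the table is nonempty. It involves finitely many vectors, so we may work in some $\mathbb R^D$. Represent a classifier by the $c\times D$ matrix with rows $w_y^\top/B$, and a point by the $1\times D$ matrix $\phi(x)^\top$. All these matrices have Frobenius norm $\|\cdot\|$ at most $1$.

If $F$ represents a row of the table and $T$ a column, we regard $FT^\top$ as a vector in $\mathbb R^c$. In either orientation, the entry of the table is $y$ exactly when $FT^\top$ lies in the convex set
$$\Gamma_y=\{s\in\mathbb R^c:s_y-s_{y'}\ge\gamma/B\text{ for all }y'\ne y\}.$$

Put $\kappa_0=\sqrt{1-1/c}\,\gamma/B$ and $\kappa_1=\sqrt2\gamma/B$. For $s\in\Gamma_y$, Cauchy–Schwarz gives
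$$(c-1)\gamma/B\le\sum_{y'\ne y}(s_y-s_{y'})\le\sqrt{c(c-1)}\,\|s\|,$$
so $\|s\|\ge\kappa_0$. If also $s'\in\Gamma_{y'}$ with $y'\ne y$, then $(s-s')_y-(s-s')_{y'}\ge2\gamma/B$, so $\|s-s'\|\ge\kappa_1$.

By (2), $k$ is the largest integer with $\kappa_0+\kappa_1\sqrt k\le1$. Choose $0<\eta<\min\{\kappa_0,\kappa_1/2\}$ such that
$$(\kappa_0-\eta)+(\kappa_1-2\eta)\sqrt{k+1}>1.\tag{6}$$

For a nonempty set $\mathcal G$ of rows, let $M(\mathcal G)$ be the point of least norm in its convex hull. Every point $M'$ of that hull satisfies $\langle M'-M(\mathcal G),M(\mathcal G)\rangle\ge0$. Hence, for $\emptyset\ne\mathcal G'\subseteq\mathcal G$,
$$1\ge\|M(\mathcal G')\|^2\ge\|M(\mathcal G)\|^2+\|M(\mathcal G')-M(\mathcal G)\|^2.\tag{7}$$
By convexity, $M(\mathcal G[T,y])T^\top\in\Gamma_y$ whenever $\mathcal G[T,y]$ is nonempty.

*Step 1: confident sets.* Call $\mathcal G$ *confident* if, for every column $T$, the vector $M(\mathcal G)T^\top$ is within distance $\eta$ of some $\Gamma_y$. We take this $y$ as the reference label $r(T)$.

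If $\mathcal G$ is not confident, choose a column $T$ that violates the condition, and split $\mathcal G$ into its nonempty parts $\mathcal G'=\mathcal G[T,y]$. Each part satisfies
$$\|M(\mathcal G')-M(\mathcal G)\|\ge\|(M(\mathcal G')-M(\mathcal G))T^\top\|>\eta.$$
By (7), at most $1/\eta^2$ such splits can be nested. Every set of rows can thus be partitioned into at most $c^{1/\eta^2}$ confident sets.

*Step 2: blocks.* Apply Step 1 to the set of all rows, and fix one of the resulting sets $\mathcal G_0$. Let $M_0=M(\mathcal G_0)$ and $\sigma=\|M_0\|$. Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the row space of the matrix $M_0$. For every column $T$, confidence gives
$$0<\kappa_0-\eta\le\|M_0T^\top\|=\|M_0\Pi T^\top\|\le\sigma\|T\Pi\|.$$
Consequently
$$\|T(I-\Pi)\|\le\omega:=\sqrt{1-(\kappa_0-\eta)^2/\sigma^2}.\tag{8}$$

The matrices $F\Pi$ lie in the unit ball of a space of dimension at most $c^2$. This ball is covered by at most $(1+4/\eta)^{c^2}$ balls of radius $\eta/2$. Partition $\mathcal G_0$ accordingly into *blocks*, in each of which the matrices $F\Pi$ form a set of diameter at most $\eta$.

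*Step 3: corrections.* Let $\mathcal G$ be a confident subset of a block. A *correction* is a passage from $\mathcal G$ to a nonempty set $\mathcal G'=\mathcal G[T,y]$ with $y\ne r(T)$. Put $\Delta=M(\mathcal G')-M(\mathcal G)$.

Since $\Gamma_y$ and $\Gamma_{r(T)}$ are at distance at least $\kappa_1$, we have $\|\Delta T^\top\|\ge\kappa_1-\eta$. Taking a convex hull does not increase the diameter, so $\|\Delta\Pi\|\le\eta$. With (8), this gives
$$0<\kappa_1-2\eta\le\|\Delta(I-\Pi)T^\top\|\le\omega\|\Delta\|.$$
In particular $\omega>0$. By (7), the correction increases $\|M\|^2$ by at least $(\kappa_1-2\eta)^2/\omega^2$.

Consider a decreasing chain of nonempty subsets of a block that contains $j\ge1$ corrections. Along the chain, $\|M\|^2$ starts at no less than $\sigma^2$ and never decreases. Therefore
$$1\ge\sigma^2+\frac{j(\kappa_1-2\eta)^2}{\omega^2}\ge\Big((\kappa_0-\eta)+(\kappa_1-2\eta)\sqrt j\Big)^2.$$
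The second inequality is Cauchy–Schwarz against the unit vector $((\kappa_0-\eta)/\sigma,\ \omega)$. By (6), $j\le k$.

*Step 4: depth.* Partition every block of every $\mathcal G_0$ into confident cells. This partitions the rows into at most
$$L=c^{2/\eta^2}(1+4/\eta)^{c^2}$$
cells. Partition each set obtained from a cell by a correction into confident cells again, and continue in this way.

The cells of a set reached after $k$ corrections admit no further correction, so that set has depth at most $0$. By backward induction, a set reached after $j$ corrections has depth at most $k-j$. The set of all rows thus has depth at most $k$. ∎

### 8.2 Proof of Theorem 1

Choose one classifier for each margin labeling, and take these classifiers as the rows. Let $N_j$ be the largest size of a set of rows of depth at most $j$. In each cell, at most one row agrees with the reference labels everywhere. Every other row belongs to one of $(c-1)n$ sets of depth at most $j-1$. Hence $N_{-1}=0$ and
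$$N_j\le L\big(1+(c-1)nN_{j-1}\big).$$
It follows that $N_k\le L(cLn)^k$, and Lemma 1 gives the upper bound.

For the lower bound, put $\beta=\sqrt{1-1/c}$ and $s=\beta/(\beta+\sqrt{2k})$. Then
$$\frac{\beta^2}s+\frac{2k}{1-s}=(\beta+\sqrt{2k})^2\le\frac{B^2}{\gamma^2}.\tag{9}$$
Let $\mathbf v_y\in\mathbb R^c$ be the $y$th standard basis vector minus $\mathbf 1/c$. We have $\|\mathbf v_1\|=\beta$ and $\|\mathbf v_2-\mathbf v_1\|=\sqrt2$. The score vector $\gamma\mathbf v_y$ gives label $y$ with margin $\gamma$.

Take the vertices of a regular simplex, scaled so that $K_{ij}=s$ for $i\ne j$. Up to an isometry, $\phi(x_i)=\sqrt s\,\mathbf e_0+\sqrt{1-s}\,\mathbf e_i$ with $\mathbf e_0,\dots,\mathbf e_n$ orthonormal. For $A\subseteq[n]$ with $|A|=k$, define a classifier by the rows of
$$W_A=\frac\gamma{\sqrt s}\mathbf v_1\mathbf e_0^\top+\frac\gamma{\sqrt{1-s}}(\mathbf v_2-\mathbf v_1)\sum_{i\in A}\mathbf e_i^\top.$$
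Its norm is at most $B$ by (9). Its score vector at $x_i$ is $\gamma\mathbf v_2$ for $i\in A$ and $\gamma\mathbf v_1$ otherwise. This gives $\binom nk$ margin labelings. ∎

### 8.3 Proof of Theorem 2

Take the points as rows, and one classifier for each margin labeling as columns. Points with identical rows can be placed consecutively at no cost, so assume that the rows are distinct. A set of depth at most $0$ then has at most $L$ elements.

We show by induction on $j\ge1$ that a set of $N\ge1$ rows of depth at most $j$ can be ordered with at most $C_jN^{1-1/j}$ changes in each column. Lemma 1 then gives the first claim.

For $j=1$, list the cells one after another. In a given cell and column, at most $(c-1)L$ rows differ from the reference label. There are thus at most $L(2(c-1)L+1)\le2cL^2$ changes.

For $j\ge2$, put $q=N^{1-1/j}$. In each cell, repeat the following step as long as possible. Find a column $T$ and a label $y\ne r(T)$ such that at least $q$ remaining rows have entry $y$ in column $T$, and remove those rows as a group.

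Each group has depth at most $j-1$, and we order it by induction. Counting one change at its end, a group of size $N'\ge q$ contributes at most
$$(C_{j-1}+1)(N')^{1-1/(j-1)}\le(C_{j-1}+1)N'q^{-1/(j-1)}=(C_{j-1}+1)N'N^{-1/j}$$
changes to any column. The groups together contribute at most $(C_{j-1}+1)q$.

In what remains of a cell, fewer than $(c-1)q$ rows differ from the reference label in any column. In any order, this remainder contributes at most $2(c-1)q+1\le2cq$ changes. Concatenating the groups and remainders proves the claim with $C_j=C_{j-1}+1+2cL$.

For the converse, take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{t,a}$, where $t\in[k]$ and $a\in[m]$. With $s$ as in (9), define
$$x_u=\sqrt s\,\mathbf e_0+\sqrt{\frac{1-s}k}\sum_{t=1}^k\mathbf e_{t,u_t},\qquad u\in[m]^k,\tag{10}$$
and
$$W_{t,a}=\frac\gamma{\sqrt s}\mathbf v_1\mathbf e_0^\top+\gamma\sqrt{\frac k{1-s}}(\mathbf v_2-\mathbf v_1)\mathbf e_{t,a}^\top.$$
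The $x_u$ are unit vectors, and $\|W_{t,a}\|\le B$ by (9). The score vector $W_{t,a}x_u$ is $\gamma\mathbf v_2$ on $H_{t,a}=\{x_u:u_t=a\}$ and $\gamma\mathbf v_1$ elsewhere.

Any two distinct points are separated by at least two of the $km$ sets $H_{t,a}$. The average cut of these margin labelings is therefore at least $\frac2{km}\sum_{i<j}S_{ij}$. ∎

### 8.4 Proof of Lemma 2

The assumptions give $m\ge10^4p^2$. Since $4l>(m-1)^p\ge m^p(1-p/m)\ge m^p/2$, we have
$$4l\le m^p\le8l,\qquad m\le3l^{1/p}.\tag{11}$$

Draw $X\sim\mu^n$. For $E\subseteq\mathcal Z$, let $N(E)$ be the number of indices $i\le n$ with $x_i\in E$. Write $U(E)$ and $\operatorname{cut}_S(E)$ for the values at the labeling that equals $2$ on $E$ and $1$ elsewhere. For each $A\in\mathcal A$, let $A'$ be a uniformly random subset of $A$, independent of $X$.

*Step 1: a typical sample.* Let $G$ be the following event, which depends only on $X$.

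- For every triple $(A,x,\Sigma)$ in (C3), $N(\Sigma\setminus A)\ge n\mu(\Sigma\setminus A)/2$ and $N(\Sigma)\le2n\mu(\Sigma)$.
- For every $A$, at most $m^{p-1}/2$ of the first $l$ sample points fall in $H_A$.

There are at most $2p^2m^p$ triples. By (C3) and (11), both means in the first condition are at least $lm^{1-p}/4\ge m/32$. The mean in the second condition is at most $l/m\le m^{p-1}/4$. By (5),
$$\Pr[G^c]\le5p^2m^pe^{-m/256}\le1/8.$$
For the last inequality, note that $p\le\sqrt m/100$, and that $\ln m\le0.06\sqrt m$ for $m\ge4\cdot10^4$. Hence $\ln(40p^2m^p)\le2p\ln m\le0.0012\,m<m/256$.

On $G$, every triple in (C3) satisfies
$$N(\Sigma)\le4p\,N(\Sigma\setminus A).\tag{12}$$

*Step 2: the bound is large on random labels.* Fix $A$, and run the learning rule on the labels given by $A'$. On $G$, at least $m^{p-1}/2$ points of $H_A$ are absent from the labeled sample. Condition on $X$, the observed labels and the randomness of the rule. The output $f$ is then fixed, and the labels of the absent points are independent and uniform on $\{1,2\}$.

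With probability at least $1/2$, the classifier $f$ errs on at least half of these points. In that case its risk under $P_{A'}$ is at least $(m^{p-1}/4)(m^{-p}/2)=1/(8m)$. Property (c) holds for each fixed $A'$, and so also after averaging over $A'$. Thus
$$\Pr\Big[G\text{ and }U(A')\ge\frac1{8m}\Big]\ge\frac78\cdot\frac12-\frac14=\frac3{16}.\tag{13}$$

*Step 3: comparison of the fixed parts.* Consider two sample points, and suppose that $z$ sets of $\mathcal A$ separate them. If $A'$ separates them, then either $A$ separates them, or they are distinct and both lie in $A$. By (C1), the second case occurs for at most $p$ sets, and only when $z\ge1$. So at most $(p+1)z$ of the sets $A'$ separate them. Summing with the weights $S^0_{ij}$ gives
$$\sum_A\operatorname{cut}_{S^0}(A')\le(p+1)\sum_A\operatorname{cut}_{S^0}(A).\tag{14}$$

*Step 4: comparison of the learned parts.* Assume $G$, and fix $A$ and $\theta$. With the functions $g_i$ from property (b), let
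$$Q_i(E)=\sum_{j=1}^ng_i(K_{ij})\,\mathbb 1_{E\text{ separates }x_i,x_j}.$$
Then
$$\tfrac12\sum_iQ_i(E)\le\operatorname{cut}_{S^\theta}(E)\le\sum_iQ_i(E).\tag{15}$$

If $x_i\notin A$, then $Q_i(A')\le Q_i(A)$, because $A'\subseteq A$.

If $x_i\in A$, group the terms by spheres around $x_i$. Copies of $x_i$ contribute nothing, and $g_i(K_{ij})$ is constant on each sphere. A sphere $\Sigma$ contributes at most $N(\Sigma)$ terms to $Q_i(A')$ and exactly $N(\Sigma\setminus A)$ terms to $Q_i(A)$. These two numbers are equal when $\Sigma$ misses $A$, and they satisfy (12) otherwise. Hence $Q_i(A')\le4p\,Q_i(A)$.

By (15) and $b_\theta\ge0$,
$$b_\theta+\operatorname{cut}_{S^\theta}(A')\le8p\,\big(b_\theta+\operatorname{cut}_{S^\theta}(A)\big).$$
This holds for every $\theta$, so we may take the infimum separately for each $A$. Together with (14), we obtain
$$\sum_AU(A')\le8p\sum_AU(A)\qquad\text{on }G.\tag{16}$$

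*Step 5: averaging.* Let $J\le pm$ be the number of sets $A$ with $U(A')\ge1/(8m)$. Since $J/(64pm)\le1$, inequality (16) shows that, on $G$,
$$\sum_A\min\{U(A),1\}\ge\min\Big\{\sum_AU(A),\,1\Big\}\ge\frac J{64pm}.$$
By (13), $\mathbb E[J\mathbb 1_G]\ge3pm/16$. One of the $pm$ sets therefore satisfies
$$\mathbb E\min\{U(A),1\}\ge\frac3{1024\,pm}\ge\frac{l^{-1/p}}{1024\,p},$$
where the last step uses (11). ∎

### 8.5 Proof of Theorem 3

*Part (i).* For each finite set $V\subseteq\mathcal X$, choose the lexicographically first ordering that minimizes the largest number of changes of a margin labeling of $V$. Close this ordering into a directed cycle. The choice is measurable, because being a margin labeling is a closed condition on the Gram matrix. By Theorem 2, under any margin labeling, at most $C|V|^{1-1/k}+1$ points have a label different from that of their successor.

Let $l_1=\lfloor l/2\rfloor$ and $l_2=l-l_1$. For $x\in\mathcal X$, define an index $\pi(x)\le l_1$ as follows. If $x$ occurs among $x_1,\dots,x_{l_1}$, take its first occurrence. Otherwise take the first occurrence of the successor of $x$ in the cycle of $\{x_1,\dots,x_{l_1},x\}$. Set $f(x)=y_{\pi(x)}$ and
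$$U=\frac{8\ln(1/\delta)}{l_2}+\frac2{l_2}\sum_{j=l_1+1}^{l}\mathbb 1_{y_j\ne y_{\pi(x_j)}}.$$
The map $\pi$ does not use the labels, so $U$ has the form (3) with no learned similarity.

Given the first $l_1$ examples, the sum is binomial with mean $l_2R(f)$. If $R(f)\le8\ln(1/\delta)/l_2$, then $R(f)\le U$ always. Otherwise (5) gives $R(f)\le U$ with probability at least $1-\delta$. This proves property (c) for every distribution.

Now let $P\in\mathcal P_{B,\gamma}$ and $l_1<j\le l$. Almost surely, the labels of the list $x_1,\dots,x_{l_1},x_j$ form a margin labeling, and equal points have equal labels. An error at $x_j$ requires that $x_j$ occur only once in the list and have a label different from that of its successor. At most $C(l_1+1)^{1-1/k}+1$ positions in the list have this property. The cycle depends only on the set of points, so exchangeability gives
$$\Pr[y_j\ne y_{\pi(x_j)}]\le(C+1)(l_1+1)^{-1/k}.$$
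Both $l_1+1$ and $l_2$ are at least $l/2$, and part (i) follows.

*Part (ii), $k\ge2$.* Apply Lemma 2 with $p=k$, the points (10), the uniform distribution $\mu$ and $\mathcal A=\{H_{t,a}\}$. By (11), the points fit in $\mathbb R^d$. Section 8.3 shows that each $P_A$ belongs to $\mathcal P_{B,\gamma}$. Each point lies in exactly $k$ sets, any two distinct points are separated, and $|H_{t,a}|=m^{k-1}$. This gives (C1) and (C2).

The spheres around $x_u$ are the Hamming spheres around $u$. If $u_t=a$, those that meet $H_{t,a}$ have radius $r\in\{1,\dots,k-1\}$. In such a sphere, the points outside $H_{t,a}$ are those that differ from $u$ in coordinate $t$. They form a fraction $r/k\ge1/k$ of the sphere, and their number is
$$\binom{k-1}{r-1}(m-1)^r\ge m/2.\tag{17}$$
This proves (C3), and Lemma 2 gives the claim.

*Part (ii), $k=1$.* Take the two points (10) with $m=2$. Give one of them mass $1/(4l)$, and let $A$ consist of this point. Then $P_A\in\mathcal P_{B,\gamma}$. Let $A'$ be uniform on $\{\emptyset,A\}$. In the notation of Section 8.4, $U(A')\le U(A)$, because a constant labeling has no cut.

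With probability at least $3/4$ the light point is absent from the labeled sample. The rule then mislabels it with probability at least $1/2$. By property (c), $U(A')\ge1/(4l)$ with probability at least $3/8-1/4$. Hence $\mathbb E\min\{U(A),1\}\ge1/(32l)$. ∎

### 8.6 Proof of Theorem 4

By rescaling, assume that $K(x,x')=\exp(-\|x-x'\|^2/2)$. For unit vectors this equals $\exp(\langle x,x'\rangle-1)$.

*Part (i).* Let $m$ be as in Lemma 2. Take $2pm\le d$ orthonormal vectors $\mathbf e_{t,a}$ and $\mathbf e'_{t,a}$, where $t\in[p]$ and $a\in[m]$. The set $\mathcal Z$ consists of the following points:

- the grid points $x_u=p^{-1/2}\sum_t\mathbf e_{t,u_t}$ for $u\in[m]^p$, each of mass $m^{-p}/2$;
- the points $-\mathbf e_{t,a}$ and $\mathbf e'_{t,a}$, each of mass $1/(4pm)$.

Let $H_{t,a}=\{x_u:u_t=a\}$ and $A_{t,a}=H_{t,a}\cup\{\mathbf e'_{t,a}\}$.

Condition (C2) is immediate. Each point lies in at most $p$ sets, and distinct grid points are separated. A point of $H_{t,a}$ is separated from $\mathbf e'_{t,a}$ by any of the other $p-1$ sets that contain it. This gives (C1).

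For (C3), consider first a center $x_u\in H_{t,a}$. The spheres that meet $A_{t,a}$ are the Hamming spheres of radius $1,\dots,p-1$ and the sphere of points orthogonal to $x_u$. The Hamming spheres satisfy (C3) by the count (17), with $p$ in place of $k$. The orthogonal sphere meets $A_{t,a}$ only in $\mathbf e'_{t,a}$. It also contains the other $pm-1$ points $\mathbf e'_{t',a'}$, whose total mass is at least $1/8$, so it satisfies (C3). Around the center $\mathbf e'_{t,a}$ there is one nonempty sphere, and its mass outside $A_{t,a}$ is at least $1/2$.

Lemma 2 now gives the stated lower bound, since $1/p=256\gamma^2$. It remains to check two-point separability.

Put $q=e^{-1/\sqrt p}$. Give weight $2/(3+q)$ to $-\mathbf e_{t,a}$, which has label $1$. Give weight $(1+q)/(3+q)$ to $\mathbf e'_{t,a}$, which has label $2$. The scores, multiplied by $e(3+q)$, are as follows.

| Point | Label | Score of class 1 | Score of class 2 |
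|---|---|---|---|
| $x_u\in H_{t,a}$ | 2 | $2q$ | $1+q$ |
| $\mathbf e'_{t,a}$ | 2 | $2$ | $e(1+q)$ |
| $-\mathbf e_{t,a}$ | 1 | $2e$ | $1+q$ |
| any other point | 1 | $2$ | $1+q$ |

Any further classes have score zero. Since $q\ge1/e$, the correct class leads by at least $1-q$ in every line. By concavity, $1-e^{-z}\ge0.7z$ on $[0,1/\sqrt2]$. The margin is therefore at least
$$\frac{1-q}{4e}\ge\frac{0.7}{4e\sqrt p}\ge\gamma.$$

The probability that one of the two weighted points is absent from the labeled sample is at most
$$2e^{-l/(4pm)}\le2e^{-\sqrt l/(12p)}\le2e^{-8l^{1/4}}\le1/l.\tag{18}$$
Here we used (11) and $l^{1/4}\ge100p$.

*Part (ii).* Take a regular simplex with $2l+1$ vertices and kernel value $1/3$ between distinct vertices. One vertex has mass $1/2$ and label $2$. The other $2l$ vertices have mass $1/(4l)$ each and label $1$. Weight $1/3$ on the heavy vertex and weight $2/3$ on any light vertex give margin $1/9$ at every vertex. Both classes occur in the labeled sample with probability $1-2^{1-l}\ge1-1/l$.

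Let $\mathcal Y$ be this labeling of the sample. Let $\mathcal Y'$ be the labeling obtained by giving the light vertices independent uniform labels in $\{1,2\}$. At least $l$ light vertices are absent from the labeled sample. As in Step 2 of Section 8.4, the risk under the random labels is at least $1/8$ with probability at least $1/2$. Hence $\Pr[U(X,\mathcal Y')\ge1/8]\ge1/4$.

By Hoeffding's inequality, both classes of $\mathcal Y$ have at least $n/4$ sample points, except with probability $2e^{-n/8}$. On this event, for every $\theta$ and $i$, the sums in (15) satisfy
$$Q_i(\mathcal Y')\le n\,g_i(1/3)\le4Q_i(\mathcal Y).$$
Since $S^0=0$, it follows that $U(X,\mathcal Y')\le8U(X,\mathcal Y)$. This proves the claim. ∎

### 8.7 Proof of Theorem 5

Let $p$ be the largest integer with $(100p)^{2p}\le l$. For large $l$ we have $2\le p\le\ln l$ and
$$l^{1/p}\le(100(p+1))^{2+2/p}=O(p^2).$$
Use $\mathcal Z$ and $\mu$ from the proof of Theorem 4(i), with $\mathcal A=\{H_{t,a}\}$ and
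$$S(x,x')=\min\big\{1,\max\{0,\,1+\sqrt p\,\langle x,x'\rangle\}\big\}.$$
On $\mathcal Z$, this function is $0$ at the pairs $\{x_u,-\mathbf e_{t,u_t}\}$ and $1$ at all other pairs.

Conditions (C1) and (C2) hold as before. Around a point of $H_{t,a}$, only the sphere with value $1$ meets $H_{t,a}$. This sphere contains all other grid points. Its mass is thus at least $1/4$ outside $H_{t,a}$ and at most $1/(2m)$ inside, which gives (C3). Lemma 2 yields the lower bound
$$\frac{l^{-1/p}}{1024\,p}\ge\frac{c_0}{p^3}\ge\frac{c_0}{\ln^3l}.$$

Finally, put weight $2/3$ on $-\mathbf e_{t,a}$ and weight $1/3$ on any point of $H_{t,a}$. On $H_{t,a}$, classes $1$ and $2$ have scores $0$ and $1/3$. Elsewhere, class $1$ has score $2/3$ and class $2$ has score at most $1/3$. The margin is therefore $1/3$. By (18), the labeled sample contains two such points with probability at least $1-1/l$. ∎
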